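# Fourth-Order Equality Constraints Separate the Causal Graphs of Partially Observed Self-Exciting Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality constraints on the integrated covariance can tell apart some partially observed linear Hawkes processes that have the same local independences. We ask how far constraints on low-order statistics can go. We consider causal graphs in which every node has a loop and every hidden node has a directed path to an observed node. Feedback and the number of hidden nodes are otherwise unrestricted. We prove that two such graphs impose the same polynomial constraints on the observed cumulant spectra of order at most four only if they are equal up to the labels of the hidden nodes. The order is sharp: when a single coordinate is observed, constraints of order at most three reveal the number of nodes and nothing else. We also prove that, for an open and dense set of nonparametric link functions, the spectra of order at most four determine all baseline rates and link functions, hidden ones included, among processes with at most as many coordinates. The only ambiguities are the labels and the time origins of the hidden coordinates.

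**Keywords:** equality constraints, linear Hawkes processes, hidden processes, cumulant spectra, causal identification

## 1. Introduction

How much of a causal structure can be recovered when part of the system is never measured? For multivariate point processes, tests of local independence determine at most a Markov equivalence class of latent projections (Mogensen and Hansen, 2020). Mogensen (2022) showed that linear Hawkes processes have further testable implications. Their integrated covariance obeys the equality constraints of a linear structural equation model, and these separate some Markov equivalent graphs. Such constraints still depend only on the latent projection, and different mixed graphs may share all of them (van Ommen and Mooij, 2017).

Later work has obtained more under additional conditions. Mogensen (2023) identifies effects using instrumental processes, and Reiter et al. (2024) study constraints and identification based on the spectral density of linear time series. Jin and Huang (2025) find hidden Hawkes coordinates from rank constraints on lagged covariances, assuming a common decay function, suitable observed surrogates, and conditions on the hidden paths. Achab et al. (2017) use integrated cumulants of order three under full observation, and Jung and Lee (2026) use them for local identification in the presence of a common signal. For linear non-Gaussian models, Schkoda et al. (2024) recover latent structure from cumulants whose order depends on the number of latent variables.

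In this paper, we show that constraints of one fixed order distinguish the entire causal graph, including the edges into and between hidden nodes. We call a graph *admissible* if every node has a loop and every hidden node has a directed path to an observed node. We replace the integrated covariance by the cumulant spectra of the observed coordinates and prove three results.

- Non-isomorphic admissible graphs have different equality constraints of order at most four. This holds for any number of hidden nodes, even if only one node is observed (Theorem 12).
- With one observed node, two admissible graphs have the same constraints of order at most three exactly when they have the same number of nodes (Theorem 14).
- For generic link functions on an admissible graph, the spectra of order at most four determine the whole process among all linear Hawkes processes with at most as many coordinates, up to relabeling and shifting the hidden coordinates (Theorem 8).

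The third-order spectrum is a sum of one tensor per node, which suggests a uniqueness argument in the tradition of Kruskal (1977) and Allman et al. (2009). However, a stationary process only shows this sum at frequencies that add up to zero. The same obstacle appears in deconvolution from higher-order spectra (Lii and Rosenblatt, 1982) and in heterogeneous multi-reference alignment (Bandeira et al., 2023). We remove it with a decoupling lemma, which adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) by using transcendence degree in place of entropy.

All results concern population quantities. Two proofs are deferred to the appendices.

## 2. Hawkes Processes

Let $V$ be a finite set, and let $N^\alpha$, $\alpha\in V$, be counting processes on $\mathbb R$ with no simultaneous events.

**Definition 1 (Linear Hawkes process)** *The process is a* linear Hawkes process *if each $N^\beta$ has intensity*

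$$\lambda^\beta_t=\mu_\beta+\sum_{\alpha\in V}\int_{-\infty}^t\phi_{\beta\alpha}(t-s)\,dN^\alpha_s,$$

*where $\mu_\beta\ge0$ and the* link functions *$\phi_{\beta\alpha}$ are nonnegative, integrable, and zero on $(-\infty,0]$.*

For $\omega$ in the closed upper half-plane, define

$$F(\omega)=\int_0^\infty e^{i\omega t}\phi(t)\,dt,\qquad R(\omega)=(I-F(\omega))^{-1},\qquad \Psi(\omega)=R(\omega)-I .$$

We assume that $\Phi=F(0)$ has spectral radius less than one, and we consider the stationary process. As $|F(\omega)|\le\Phi$ entrywise, $R$ is continuous on the closed half-plane and holomorphic in its interior. The vector of mean rates is $\Lambda=R(0)\mu$, and we assume that its entries are positive. We use the Euclidean topology for $\mu$ and the $L^1$ topology for $\phi$. Only the coordinates in a nonempty set $O\subseteq V$ are observed.

**Cluster Representation** The process can be generated as follows (Hawkes and Oakes, 1974). Immigrants of type $\alpha$ arrive at rate $\mu_\alpha$. Every $\alpha$-event at time $s$ independently produces $\beta$-events at rate $\phi_{\beta\alpha}(t-s)$. An event together with all its descendants is a *cluster*.

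**Cumulant Spectra** Let $d^o_T(\omega)=\int_0^Te^{i\omega t}dN^o_t$. For real frequencies with $\omega_1+\dots+\omega_p=0$, the *observed cumulant spectrum of order $p$* (Brillinger, 1972) is the tensor in $(\mathbb C^O)^{\otimes p}$ with entries

$$K_p(\omega_1,\dots,\omega_p)_{o_1\dots o_p}=\lim_{T\to\infty}\frac1T\operatorname{cum}\big(d^{o_1}_T(\omega_1),\dots,d^{o_p}_T(\omega_p)\big).\tag{1}$$

Thus $K_1(0)=\Lambda_O$, and $K_2(0,0)$ is the observed integrated covariance.

### 2.1. Causal Interpretation

We adopt the interpretation of Mogensen (2022), in which an injected event starts a cluster with the same law as an intrinsic one. Then $\Phi_{\beta\alpha}$ is the *direct effect* of $\alpha$ on $\beta$, and $R_{\beta\alpha}(0)$ is the *total effect*.

The time origin of a hidden coordinate cannot be observed. Let $\tau\in\mathbb R^V$ vanish on $O$, and delay every $\alpha$-event by $\tau_\alpha$. The observed events do not move, while the link functions become

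$$\phi'_{\beta\alpha}(t)=\phi_{\beta\alpha}(t+\tau_\alpha-\tau_\beta).\tag{2}$$

We say that two Hawkes processes differ by a *hidden shift* if they have the same $\mu$ and satisfy (2) almost everywhere for such a $\tau$. A hidden shift preserves all direct and total effects and all link functions between observed coordinates.

### 2.2. Graphical Representation

The *causal graph* has node set $V$, and it contains $\alpha\to\beta$ if and only if $\Phi_{\beta\alpha}>0$. An edge $\alpha\to\alpha$ is a *loop*. Each node counts as an ancestor of itself. All graphs below have the same observed set $O$, and two graphs are *isomorphic* if they agree after relabeling the hidden nodes.

**Definition 2 (Admissible graph)** *A graph is* admissible *if every node has a loop and is an ancestor of a node in $O$.*

The second condition is needed because a node without observed descendants has no influence on the observed process. For each node $\alpha$ of an admissible graph, we fix an observed descendant $o(\alpha)$, choosing $o(\alpha)=\alpha$ when $\alpha\in O$.

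## 3. Representation as a Tensor Decomposition

Define the following vectors in $\mathbb C^O$:

$$r_\alpha(\omega)=\big(R_{o\alpha}(\omega)\big)_{o\in O},\qquad v_\alpha(\omega)=\sum_{\gamma\in V}\Psi_{\alpha\gamma}(-\omega)\Lambda_\gamma\, r_\gamma(\omega).$$

The next lemma is a regrouping of the tree formula of Jovanović et al. (2015). It is proved in Appendix A.

**Lemma 3** *When the arguments sum to zero,*

$$K_2(x,-x)=\sum_\alpha\Lambda_\alpha\, r_\alpha(x)\otimes r_\alpha(-x),\tag{3}$$

$$\begin{aligned}K_3(x,y,w)=\sum_\alpha\Big[&\;r_\alpha(x)\otimes r_\alpha(y)\otimes\big(v_\alpha(w)+\Lambda_\alpha r_\alpha(w)\big)\\&+\big(v_\alpha(x)\otimes r_\alpha(y)+r_\alpha(x)\otimes v_\alpha(y)\big)\otimes r_\alpha(w)\Big],\end{aligned}\tag{4}$$

$$K_4(x,y,z,w)=\sum_\alpha Q_\alpha\otimes v_\alpha(w)+\sum_\alpha Y_\alpha\otimes r_\alpha(w).\tag{5}$$

*Here, writing $[\alpha\beta\gamma]=r_\alpha(x)\otimes r_\beta(y)\otimes r_\gamma(z)$,*

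$$Q_\alpha=[\alpha\alpha\alpha]+\sum_\beta\Big(\Psi_{\beta\alpha}(x+y)[\beta\beta\alpha]+\Psi_{\beta\alpha}(x+z)[\beta\alpha\beta]+\Psi_{\beta\alpha}(y+z)[\alpha\beta\beta]\Big).\tag{6}$$

*The entries of $Y_\alpha$ are polynomials with integer coefficients in $\Lambda$ and the entries of $R$ at $\pm x,\pm y,\pm z,\pm(x+y),\pm(x+z),\pm(y+z)$.*

The tensor $Q_\alpha$ involves only $\alpha$ and its descendants, so it is a feature of the response to an injection into $\alpha$. We will isolate it from observational quantities, also when $\alpha$ is hidden.

### 3.1. Formal Models

Let $\Omega=-\Omega$ be a finite subset of $\mathbb R$ or of $\mathbb Z^3$. A *formal model* with node set $V\supseteq O$ consists of a vector $\Lambda\in\mathbb C^V$ and complex matrices $F(\omega)$, $\omega\in\Omega$, such that each $I-F(\omega)$ is invertible. No relation is imposed between $F(\omega)$ and $F(-\omega)$. Its spectra are defined by Lemma 3 whenever the required frequencies lie in $\Omega$. The model is *on* a graph $\mathcal D$ if $F_{\beta\alpha}(\omega)=0$ whenever $\alpha\to\beta$ is absent. We call the remaining entries *edge entries*.

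**Lemma 4** *Let $\Omega\subset\mathbb R$ be finite, and let $P$ be a nonzero polynomial in $\Lambda$ and the edge entries for $\mathcal D$. Then $P\neq0$ on an open and dense subset of the Hawkes parameters $(\mu,\phi)$ with causal graph $\mathcal D$.*

**Proof** Openness follows from continuity. For density, add $\sum_{l=1}^{|\Omega|}c_le^{-lt}$, $t>0$, to the link function of each edge, with separate coefficients for different edges. This adds $\sum_lc_l/(l-i\omega)$ to the corresponding entry of $F(\omega)$. The Cauchy matrix $(1/(l-i\omega))_{l,\omega}$ is invertible, so $P$ becomes a nonzero polynomial in $(\Lambda,c)$. It is therefore nonzero for almost all real $(\Lambda,c)$. Small positive coefficients preserve stability and the graph, and for fixed $c$ the map $\mu\mapsto\Lambda$ is a linear bijection. ∎

Clearing denominators, we see that a polynomial in the spectra vanishes for all Hawkes processes with graph $\mathcal D$ if and only if it vanishes for all formal models on $\mathcal D$.

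**Lemma 5** *Consider a formal model on an admissible graph and a subfield $k\subseteq\mathbb C$.*

*(a) If the edge entries of $F(\omega)$ are algebraically independent over $k$, then the vectors $r_\alpha(\omega)$ are linearly independent over $k$.*

*(b) If every $\Lambda_\alpha$ is a nonzero element of $k$ and the edge entries of $F(\omega)$ and $F(-\omega)$ are jointly algebraically independent over $k$, then the $2|V|$ vectors $r_\alpha(\omega),v_\alpha(\omega)$ are linearly independent over $k$.*

**Proof** We may treat the edge entries as indeterminates. The power series of $R_{\beta\alpha}$ is the sum of the monomials of all directed walks from $\alpha$ to $\beta$. For each such monomial, the vector of in-degrees minus out-degrees is $e_\beta-e_\alpha$. Hence different entries in one row, or in one column, of $R$ have no monomial in common. Every $\alpha$ has $R_{o(\alpha)\alpha}\ne0$, which proves (a).

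For (b), suppose that $\sum_\alpha(c_\alpha r_\alpha+d_\alpha v_\alpha)=0$. Part (a), applied over the field $k(F(-\omega))$, gives

$$c_\gamma+\Lambda_\gamma\sum_\alpha d_\alpha\Psi_{\alpha\gamma}(-\omega)=0\qquad\text{for all }\gamma.$$

The constant term gives $c_\gamma=0$. Every $\alpha$ has a parent $\gamma$, and then $\Psi_{\alpha\gamma}\neq0$. As the monomials are distinct, $d_\alpha=0$. ∎

### 3.2. Decoupling the Frequencies

Let $n$ be an upper bound on the number of nodes, and let $L=Cn^8$ for a sufficiently large absolute integer constant $C$. We call the elements of $J=\{1,\dots,3L\}^3$ *sites*. A *frame* is a triple $(x,y,z)$ of linearly independent vectors in $\{1,\dots,L\}^3$. Its sites are the seven distinct vectors

$$x,\quad y,\quad z,\quad x+y,\quad x+z,\quad y+z,\quad x+y+z .$$

For a formal model indexed by $J\cup(-J)$, we define a finite vector $S=(S_2,S_3,S_4)$. The part $S_2$ lists $K_2(j,-j)$ for all sites $j$. With $w=-x-y-z$, the parts $S_3$ and $S_4$ list $K_3(x+y,z,w)$ and $K_4(x,y,z,w)$ for all frames.

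Given $h\in\mathbb R^3$, a Hawkes process defines such a formal model through $j\mapsto F(j\cdot h)$, and $S$ then consists of values of its observed spectra. For $h_0=(1,3L,9L^2)$, the numbers $j\cdot h_0$, $j\in J$, are distinct positive integers not exceeding $81L^3$.

**Lemma 6 (Decoupling)** *Let $(\Lambda,F)$ and $(\Lambda',F')$ be formal models indexed by $J\cup(-J)$, each with at most $n$ nodes. Assume that the first is on a graph $\mathcal D$ and that all its edge entries are algebraically independent over $\mathbb Q$. Then there are a frame and an algebraically closed field $k\subset\mathbb C$, containing the entries of $\Lambda$ and $\Lambda'$, such that for each site $j$ of the frame:*

*(i) the edge entries of $F(j)$ and $F(-j)$ are algebraically independent over $k$;*

*(ii) the field $E_j=k(F(\pm j),F'(\pm j))$ is linearly disjoint over $k$ from the compositum of the other six fields.*

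The proof is in Appendix B. Property (ii) implies that the multiplication map $\bigotimes_jE_j\to\mathbb C$ is injective, where the tensor product is over $k$. An equality between numerical values of the spectra therefore becomes an equality of tensors over $k$. Nothing is assumed about the entries of the second model.

### 3.3. Matching the Nodes

We use primes for quantities computed from a second model. When the node sets agree, we write

$$u_\alpha=R_{o(\alpha)\alpha},\qquad u'_\alpha=R'_{o(\alpha)\alpha},\qquad G_\alpha=1+\Psi_{\alpha\alpha}(x+y)+\Psi_{\alpha\alpha}(x+z)+\Psi_{\alpha\alpha}(y+z).$$

**Proposition 7** *In the setting of Lemma 6, assume that $\mathcal D$ is admissible, that all $\Lambda_\alpha\ne0$, and that $|V'|\le|V|$.*

*(a) If $S_3=S_3'$, then $|V'|=|V|$.*

*(b) If also $S_4=S_4'$, then the hidden nodes of the second model can be relabeled so that $V'=V$ and the following holds for some frame $(x,y,z)$. All $u_\alpha$ and $u'_\alpha$ are nonzero at $x$, $y$, and $x+y$, and the ratios $a_\alpha=u'_\alpha/u_\alpha$ satisfy*

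$$a_\beta(x)a_\beta(y)\,\Psi'_{\beta\alpha}(x+y)=a_\alpha(x+y)\,\Psi_{\beta\alpha}(x+y),\qquad\beta\ne\alpha,\tag{7}$$

$$a_\alpha(x)a_\alpha(y)\,G'_\alpha=a_\alpha(x+y)\,G_\alpha.\tag{8}$$

*(c) The labeling and frame in (b) can be chosen so that $F'_{\beta\alpha}(x+y)\ne0$ for every edge $\alpha\to\beta$ of $\mathcal D$ with $\alpha\neq\beta$.*

**Proof** Take $k$ and $(x,y,z)$ from Lemma 6. Put $w=-x-y-z$ and $E_{-j}=E_j$. The vectors $r_\alpha(j)$, $v_\alpha(j)$ and their primed versions lie in the $k$-vector space $E_j^O$.

*The number of nodes.* By linear disjointness, the equality $K_3(x+y,z,w)=K_3'(x+y,z,w)$ holds in $E_{x+y}^O\otimes_kE_z^O\otimes_kE_w^O$. Call this tensor $T$. Let $U_j$ be the $k$-span of all $r_\alpha(j)$ and $v_\alpha(j)$. It has dimension $2|V|$ by Lemma 5.

Contract (4) with dual basis vectors in any two factors. Among the results are $r_\alpha$ and $v_\alpha+\Lambda_\alpha r_\alpha$ in the remaining factor, so the contractions of $T$ span $U_j$. They also lie in the span of the $2|V'|$ primed vectors. Thus $|V'|=|V|$, and the primed vectors form a basis of $U_j$ for $j=x+y,z,w$. This proves (a).

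*A bijection between the nodes.* Let $\xi$ be a linear functional on $U_w$. In the unprimed bases, the contraction of $T$ with $\xi$ is block diagonal, with blocks

$$\begin{pmatrix}\xi(v_\alpha)+\Lambda_\alpha\xi(r_\alpha)&\xi(r_\alpha)\\ \xi(r_\alpha)&0\end{pmatrix}.$$

A block has rank two if $\xi(r_\alpha)\ne0$. Hence the contraction has rank one exactly when $\xi$ is a nonzero multiple of some $\xi_\alpha$, where $\xi_\alpha$ is the dual basis vector corresponding to $v_\alpha(w)$. The same description holds in the primed bases. Therefore $\xi_\alpha=b_\alpha\xi'_{\pi\alpha}$ for a bijection $\pi:V\to V'$ and nonzero $b_\alpha\in k$. Applying $\xi_\alpha$ to $T$ gives

$$r_\alpha(x+y)\otimes r_\alpha(z)=b_\alpha\,r'_{\pi\alpha}(x+y)\otimes r'_{\pi\alpha}(z).$$

Permutations of a frame are frames, so we may also apply $\xi_\alpha$ to $K_3(x+z,y,w)$ and $K_3(y+z,x,w)$. For each $j\in\{x,y,z,x+y,x+z,y+z\}$ we obtain nonzero $a_\alpha(j)\in k$ with

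$$r'_{\pi\alpha}(j)=a_\alpha(j)\,r_\alpha(j),\qquad a_\alpha(x+y)\,a_\alpha(z)\,b_\alpha=1.\tag{9}$$

*The fourth order.* The entries of $Q_\alpha,Y_\alpha,Q'_\gamma,Y'_\gamma$ lie in the compositum of the six fields other than $E_w$. By linear disjointness, we may apply $\xi_\alpha$ to the last factor of (5). This gives $Q_\alpha=b_\alpha Q'_{\pi\alpha}$.

Substitute (9) into (6). By Lemmas 5 and 6, the tensors $[\beta_1\beta_2\beta_3]$ are linearly independent over the ring generated by $E_{x+y}$, $E_{x+z}$, and $E_{y+z}$. Comparing the coefficients of $[\beta\beta\alpha]$ for $\beta\ne\alpha$, and of $[\alpha\alpha\alpha]$, gives (7) and (8), with $\pi$ applied to the indices of the primed quantities.

*The observed nodes.* Suppose that $o\in O$ and $\beta=\pi^{-1}o\ne o$. At the site $x+y$, the entry $R'_{o,\pi o}$ is a nonzero $k$-multiple of $R_{oo}$ by (9), and a $k$-multiple of $R_{\beta o}$ by (7). By Lemma 6(i), the rational function $R_{oo}$ is then a multiple of $R_{\beta o}$. This fails at $F=0$. Hence $\pi$ fixes $O$, and we use it to relabel. Equation (9) shows that $a_\alpha=u'_\alpha/u_\alpha$, which proves (b).

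*The edges.* By (8), the number

$$a_\alpha(x)a_\alpha(y)\Psi'_{\alpha\alpha}(x+y)-a_\alpha(x+y)\Psi_{\alpha\alpha}(x+y)$$

lies in both $E_{x+y}$ and $E_{x+z}E_{y+z}$. It therefore lies in $k$. Together with (7), this shows that

$$R'(x+y)=D_1R(x+y)D_2+D_3$$

for diagonal matrices over $k$, with $D_1$ and $D_2$ invertible. Regard the right-hand side as a matrix $M$ of rational functions of the edge entries of $F(x+y)$. Fix an edge $\alpha\to\beta$ with $\alpha\ne\beta$, and set all variables to zero except for this edge and the loops. The diagonal entries of $M$ are then nonconstant, and $M_{\beta\alpha}$ is its only nonzero off-diagonal entry. The $(\beta,\alpha)$ entry of the adjugate of $M$ is thus a nonzero rational function. By Lemma 6(i), it is nonzero at $F(x+y)$. Since $I-F'(x+y)=M^{-1}$, this proves (c). ∎

## 4. Identification

Proposition 7 gives relations at a single frame. We now move the frame and use the fact that link functions vanish at negative times.

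**Theorem 8** *Let $\mathcal D$ be an admissible graph with $n$ nodes. Among the link functions with causal graph $\mathcal D$, there is an open and dense set $\mathcal U_{\mathcal D}$ with the following property. Suppose that a Hawkes process has $\phi\in\mathcal U_{\mathcal D}$, and that another Hawkes process, with any graph and at most $n$ coordinates, has the same observed spectra of orders two, three, and four. Then the second process has $n$ coordinates and, after relabeling its hidden coordinates, the two differ by a hidden shift.*

**Proof** *The generic set.* Call an array $F=(F(\pm j))_{j\in J}$ on $\mathcal D$ *regular* if all $I-F(\pm j)$ are invertible and the following two conditions hold.

1. For every $\Lambda$ with nonzero entries, and every formal model with at most $n$ nodes and the same $S_3$ and $S_4$ as $(\Lambda,F)$, the conclusions of Proposition 7(a) and (b) hold.
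2. The linear map $\Lambda\mapsto S_2$ is injective.

Suppose that the edge entries are algebraically independent over $\mathbb Q$. Condition 1 then holds by Proposition 7. For condition 2, let $c$ be in the kernel. The field $\mathbb Q(c)$ has transcendence degree at most $n<|J|$, so at some site $j$ the edge entries of $F(\pm j)$ remain algebraically independent over it (see the first paragraph of Appendix B). Apply Lemma 5(a) over $\mathbb Q(c,F(-j))$ to (3). This gives $c_\alpha r_\alpha(-j)=0$ for all $\alpha$, so $c=0$.

Regularity is expressed by polynomial equations and inequations with rational coefficients and quantifiers over $\mathbb C$. By quantifier elimination, the regular arrays form a constructible set defined over $\mathbb Q$. It contains a point with algebraically independent coordinates, so it contains $\{P\ne0\}$ for some nonzero polynomial $P$. Let $\mathcal U_{\mathcal D}$ consist of those $\phi$ for which $P$ is nonzero at $(F(\pm j\cdot h_0))_{j\in J}$. This set is open and dense by Lemma 4.

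*From one frame to all frequencies.* Consider two processes as in the theorem. By continuity, $(F(\pm j\cdot h))_j$ is regular for all $h$ in a ball around $h_0$. In particular, the second process has $n$ coordinates.

For a fixed frame and labeling, the set of $h$ for which Proposition 7(b) holds is the intersection of an open and a closed set. Such a set is nowhere dense unless it has an interior point. Finitely many of them cover the ball, so one has an interior point. Fix its labeling. The vectors of a frame are linearly independent, so $h\mapsto(x\cdot h,y\cdot h,z\cdot h)$ is a linear bijection. From now on we let $x,y,z$ denote these real frequencies. We have shown that (7) and (8) hold on an open box in $\mathbb R^3$, and that no $u'_\alpha$ vanishes identically.

Clear the denominators in (7) and (8). The resulting identities involve $R$ and $R'$ only at $x$, $y$, $x+y$, $x+z$, and $y+z$. In each variable, both sides are therefore continuous on the closed upper half-plane and holomorphic in its interior. By Schwarz reflection, such a function is zero if it vanishes on a real interval. Extending one variable at a time, the identities hold for all $x,y,z$ in the closed upper half-plane.

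*Solving the identities.* Restrict to the nonnegative imaginary axis. There, an entry of $R$ or $R'$ is positive unless it is identically zero, so each $a_\alpha$ is positive and continuous. Moreover, $\Psi$ and $\Psi'$ are nonnegative and tend to zero at $i\infty$. Put $y=x$ in (8), and let $g=a_\alpha(x)^2/a_\alpha(2x)$. Taking first $z\to i\infty$ and then $z=x$ gives

$$g\big(1+\Psi'_{\alpha\alpha}(2x)\big)=1+\Psi_{\alpha\alpha}(2x),\qquad g\big(1+3\Psi'_{\alpha\alpha}(2x)\big)=1+3\Psi_{\alpha\alpha}(2x).$$

Hence $g=1$ and $\Psi'_{\alpha\alpha}=\Psi_{\alpha\alpha}$. Equation (8) now reads $a_\alpha(x)a_\alpha(y)=a_\alpha(x+y)$, so $a_\alpha(is)=e^{\tau_\alpha s}$ for some real $\tau_\alpha$. For $\alpha\in O$ we have $a_\alpha=R'_{\alpha\alpha}/R_{\alpha\alpha}=1$, so $\tau_\alpha=0$.

By (7), $R'=D^{-1}RD$ with $D=\operatorname{diag}(a_\alpha)$. It follows that

$$F'_{\beta\alpha}(is)=e^{(\tau_\alpha-\tau_\beta)s}F_{\beta\alpha}(is),\qquad s\ge0.$$

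Uniqueness of Laplace transforms gives (2). Consequently $r'_\alpha(\omega)=e^{-i\omega\tau_\alpha}r_\alpha(\omega)$ for real $\omega$, and these phases cancel in (3). Condition 2 yields $\Lambda'=\Lambda$. Finally, $\mu'=(I-\Phi')\Lambda'=\mu$. ∎

**Corollary 9** *Consider all Hawkes processes that have an admissible graph $\mathcal D$, of any size, and link functions in $\mathcal U_{\mathcal D}$. Within this class, the observed spectra of order at most four identify the causal graph, the baseline rates, and all direct and total effects, up to the labels of the hidden nodes. They also identify the law of the observed process under any finite set of injections into observed coordinates.*

**Proof** Given two such processes with the same spectra, apply Theorem 8 with the larger one first. A hidden shift preserves the graph, $\mu$, and $\Phi$. It also preserves the law of the observed part of every cluster with an observed root. ∎

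**Example 10** *Example 8 of Mogensen (2022) has four observed coordinates and one hidden confounder. Five of its direct effects cannot be computed from the integrated mean and covariance. With a loop at every node, the graph is admissible. For generic link functions, Theorem 8 identifies these effects and their link functions among all processes with at most five coordinates. It also identifies the self-excitation function of the confounder.*

The proof of Theorem 8 uses the loops only to give every node a parent. The proof of Lemma 4 shows that $\mathcal U_{\mathcal D}$ contains almost every stable choice of positive combinations of $e^{-t},\dots,e^{-2|J|t}$. We make no claim about smaller parametric families, such as one exponential per edge.

## 5. Equality Constraints

We now turn from individual processes to the constraints that a graph imposes on all of its processes.

**Definition 11 (Equality constraint)** *An* equality constraint of order at most $p$ *of a graph $\mathcal D$ is a polynomial in finitely many values of the entries of $K_1,\dots,K_p$ that vanishes for every Hawkes process with causal graph $\mathcal D$.*

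The constraints of Mogensen (2022), with denominators cleared, have order two and use only the frequency zero.

**Theorem 12** *Let $\mathcal D$ and $\mathcal D'$ be admissible graphs with at most $n$ nodes each. The following are equivalent.*

*(i) The graphs are isomorphic.*

*(ii) They have the same equality constraints of order at most four.*

*(iii) They have the same equality constraints of order at most four at integer frequencies of absolute value at most $81L^3=O(n^{24})$.*

**Proof** Only the implication from (iii) to (i) needs an argument. Use the frequencies $j\cdot h_0$, and let $Z_{\mathcal D}$ be the Zariski closure of the set of vectors $S$ of formal models on $\mathcal D$. It is irreducible, as it is the closure of a rational image of an affine space. By Lemma 4, the polynomials vanishing on $Z_{\mathcal D}$ are exactly the equality constraints of $\mathcal D$ on $S$. Hence (iii) implies $Z_{\mathcal D}=Z_{\mathcal D'}$.

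Order the graphs so that $|V'|\le|V|$ and, in case of equality, so that $\mathcal D'$ has at most as many edges as $\mathcal D$. By Chevalley's theorem, the vectors $S$ attained by formal models on $\mathcal D'$ contain a nonempty Zariski open subset of $Z_{\mathcal D'}$. Its preimage among the formal models on $\mathcal D$ is nonempty and Zariski open. It therefore contains a model $(\Lambda,F)$ whose free coordinates are algebraically independent over $\mathbb Q$.

This model has the same $S$ as some formal model on $\mathcal D'$. By Proposition 7, $|V'|=|V|$ and, after relabeling, every edge of $\mathcal D$ between distinct nodes is in $\mathcal D'$. Both graphs have all loops, and $\mathcal D'$ has no more edges than $\mathcal D$. They are therefore equal. ∎

In particular, every edge that is missing from an admissible graph gives a constraint of order at most four that is lost when the edge is added. This includes edges with two hidden endpoints.

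### 5.1. Structure Learning

Theorem 12 gives a learning rule whose target is a single graph. Fix $n$, and say that a graph *fits* a process if the vector $S$ of the process, computed with $h_0$, satisfies all of the graph's constraints on $S$.

**Corollary 13** *Let $\mathcal D$ be admissible with at most $n$ nodes. For an open and dense set of parameters $(\mu,\phi)$ with causal graph $\mathcal D$, the following holds. Among the admissible graphs $\mathcal D'$ with at most $n$ nodes that fit the process, $\mathcal D$ is, up to isomorphism, the unique minimizer of $\dim Z_{\mathcal D'}$.*

**Proof** For each of the finitely many $\mathcal D'$ with $Z_{\mathcal D}\not\subseteq Z_{\mathcal D'}$, choose a polynomial that vanishes on $Z_{\mathcal D'}$ but not on $Z_{\mathcal D}$. By Lemma 4, these polynomials are all nonzero on an open and dense set of parameters. On that set, every graph that fits has $Z_{\mathcal D'}\supseteq Z_{\mathcal D}$. If $\mathcal D'$ is not isomorphic to $\mathcal D$, the inclusion is strict by the proof of Theorem 12. The varieties are irreducible, so the dimension is then strictly larger. ∎

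### 5.2. Constraints of Order Three

The order in Theorem 12 cannot be lowered. With one observed coordinate, constraints of lower order carry no information about the edges.

**Theorem 14** *Let $|O|=1$. Two admissible graphs have the same equality constraints of order at most three if and only if they have the same number of nodes.*

**Proof** If the constraints agree, the proof of Theorem 12, with $S_3$ in place of $S$ and Proposition 7(a), shows that the numbers of nodes agree.

For the converse, we show that an admissible graph $\mathcal D$ has the same constraints of order at most three as the complete graph on $V$. Formal models on $\mathcal D$ are also on the complete graph, which gives one inclusion. For the other, take a constraint of $\mathcal D$, and let $\Omega=-\Omega$ contain its frequencies.

Let $O=\{o\}$, and consider a formal model on the complete graph. Define the row vector $r(\omega)=(r_\alpha(\omega))_\alpha$ and the column vector $\sigma(\omega)$ with entries $\sigma_\alpha(\omega)=v_\alpha(-\omega)+\Lambda_\alpha r_\alpha(-\omega)$. They are the unique solutions of

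$$r(\omega)\big(I-F(\omega)\big)=e_o^T,\qquad\big(I-F(\omega)\big)\sigma(\omega)=\big(\Lambda_\alpha r_\alpha(-\omega)\big)_\alpha.\tag{10}$$

By Lemma 3, the spectra of order at most three depend only on $\Lambda$, $r$, and $\sigma$.

Form a bipartite graph by joining row $\beta$ to column $\alpha$ whenever $\alpha\to\beta$ is in $\mathcal D$. It is connected because $\mathcal D$ is admissible. For each missing edge $\alpha\to\beta$, choose a path from row $\beta$ to column $\alpha$. Replace the matrix unit at $(\beta,\alpha)$ by the alternating sum of the matrix units along this path. This defines a linear projection $\Pi$ onto the matrices supported on $\mathcal D$, and $\Pi$ preserves all row and column sums. At each $\omega\in\Omega$, put

$$X_{\beta\alpha}=r_\beta F_{\beta\alpha}\sigma_\alpha,\qquad F'_{\beta\alpha}=\frac{\Pi(X)_{\beta\alpha}}{r_\beta\sigma_\alpha}.$$

Then $F'$ is supported on $\mathcal D$, $rF'=rF$, and $F'\sigma=F\sigma$.

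At a formal model on $\mathcal D$ with positive $\Lambda$ and small positive edge entries, $r$ and $\sigma$ are positive and $F'=F$. Hence $F'$ is defined and $I-F'$ is invertible in a neighborhood of that point among the models on the complete graph. In this neighborhood, (10) shows that $(\Lambda,F')$ and $(\Lambda,F)$ have the same spectra of order at most three. The constraint thus vanishes on a nonempty open set of models on the complete graph, and so on all of them. ∎

**Example 15** *Let node 1 be observed and node 2 hidden, each with a loop. Let $\mathcal D$ contain $2\to1$, and let $\mathcal D'$ contain both $2\to1$ and $1\to2$. The graphs have the same latent projection and, by Theorem 14, the same constraints of order at most three. By Theorem 12, some constraint of order four holds for $\mathcal D$ and fails for generic processes with graph $\mathcal D'$. Feedback into the hidden coordinate is therefore generically detectable from the one observed stream of events.*

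## 6. Conclusion

Equality constraints of order four distinguish any two non-isomorphic admissible graphs, whatever the number of hidden nodes, and constraints of order three do not. For generic link functions, the same spectra determine the entire process among those of no larger size, up to the labels and time origins of its hidden coordinates.

Several questions remain. Our bound on the number of frequencies is polynomial in $n$, but far too large for practical use. The constraints can be computed by elimination, but we have neither a closed form nor an efficient algorithm, and we have not studied estimation. The theorems do not cover graphs with a purely Poisson coordinate, since such a node has $v_\alpha=0$. We also do not know whether the bound on the size of the second process in Theorem 8 can be removed once redundant hidden nodes are discarded or merged.

## References

M. Achab, E. Bacry, S. Gaïffas, I. Mastromatteo, and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. In *ICML*, 2017.

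E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

D. R. Brillinger. The spectral analysis of stationary interval functions. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727, 2025.

S. Jovanović, J. Hertz, and S. Rotter. Cumulants of Hawkes point processes. *Physical Review E*, 91, 2015.

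J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

S. Lang. *Algebra*. Springer, revised third edition, 2002.

K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Annals of Statistics*, 10, 1982.

S. W. Mogensen. Equality constraints in linear Hawkes processes. In *CLeaR*, 2022.

S. W. Mogensen. Instrumental processes using integrated covariances. In *CLeaR*, 2023.

S. W. Mogensen and N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Annals of Statistics*, 48, 2020.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

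P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

N.-D. Reiter, J. Wahl, A. Gerhardus, and J. Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422, 2024.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

T. van Ommen and J. M. Mooij. Algebraic equivalence of linear structural equation models. In *UAI*, 2017.

## Appendix A. Cumulant Spectra

**Proof** [Lemma 3] Consider a cluster whose root has type $\alpha$ and occurs at time zero. Let $Z(\omega)\in\mathbb C^O$ have as its $o$th entry the sum of $e^{i\omega t}$ over the $o$-events of the cluster. For a nonempty $B\subseteq\{1,\dots,p\}$, let $m_\alpha(B)$ and $c_\alpha(B)$ be the joint moment and cumulant tensors of $(Z(\omega_l))_{l\in B}$. They are finite because the size of a subcritical Poisson cluster has all moments. Put $\omega_B=\sum_{l\in B}\omega_l$.

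The joint cumulant of sums over a Poisson process is the integral of the product of the summands. Apply this to the Poisson process of clusters in (1). As the frequencies sum to zero, a $p$-tuple of events at times $t_1,\dots,t_p$ after the root contributes

$$e^{i\sum_l\omega_lt_l}\,\big(T-\max_lt_l+\min_lt_l\big)_+\big/T .$$

By dominated convergence, $K_p=\sum_\alpha\mu_\alpha m_\alpha(\{1,\dots,p\})$.

For a singleton, $m_\alpha(\{l\})=c_\alpha(\{l\})=r_\alpha(\omega_l)$. For $|B|\ge2$, the same Poisson formula, applied to the children of the root, gives $c_\alpha(B)=\sum_\beta F_{\beta\alpha}(\omega_B)m_\beta(B)$. The relation between moments and cumulants reads $m_\alpha(B)=c_\alpha(B)+q_\alpha(B)$, where

$$q_\alpha(B)=\sum_{\mathcal P}\bigotimes_{B'\in\mathcal P}c_\alpha(B').$$

The sum is over partitions of $B$ with at least two parts, and the tensor factors are placed in the order of their indices. Solving these linear equations and using $\Lambda=R(0)\mu$, we get

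$$c_\alpha(B)=\sum_\beta\Psi_{\beta\alpha}(\omega_B)\,q_\beta(B),\qquad K_p=\sum_\alpha\Lambda_\alpha\,q_\alpha(\{1,\dots,p\}).$$

This gives (3). For $p\ge3$, the partition into a singleton $\{l\}$ and its complement $B$ has $\omega_B=-\omega_l$. It contributes $\sum_\beta q_\beta(B)\otimes v_\beta(\omega_l)$ to $K_p$. For $p=3$, these three partitions and the partition into singletons give (4).

For $p=4$, the partition $\{1,2,3\},\{4\}$ gives the first sum in (5), because $q_\alpha(\{1,2,3\})=Q_\alpha$. Expand every other partition by the recursion. The fourth tensor factor is then some $r_\alpha(w)$. The matrix $\Psi$ is evaluated only at sums of two frequencies and at sums of three frequencies that include $w$. These are among the frequencies listed in the lemma, which gives the second sum in (5). ∎

## Appendix B. Proof of the Decoupling Lemma

Assume that all edge entries of $F$ are algebraically independent over $\mathbb Q$. Say that a field $E$ *spoils* a site $j$ if the edge entries of $F(\pm j)$ are algebraically dependent over $E$. A field of transcendence degree $d$ spoils at most $d$ sites. Indeed, if it spoils $s$ sites with $e$ entries each, then adjoining these entries gives a field of transcendence degree at most $d+s(e-1)$ and at least $se$.

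**Proof** [Lemma 6] Put $M=L^3$, so that $|J|=27M$. We use three counts.

- There are at least $7M^3/8$ frames when $L\ge24$. By the Schwartz–Zippel bound, the determinant vanishes on at most a fraction $3/L$ of the $M^3$ triples.
- A given site belongs to at most $7M^2$ frames.
- Two given distinct sites belong together to at most $42M$ frames. Any two of the seven linear forms defining the sites are linearly independent, so their values and one suitably chosen vector among $x,y,z$ determine the frame.

For $A\subseteq J$, let $k_A$ be the field generated over $\mathbb Q$ by $\Lambda$, $\Lambda'$, and the entries of $F(\pm j)$ and $F'(\pm j)$ for $j\in A$. Let $d(j\mid A)$ be the transcendence degree of $k_{A\cup\{j\}}$ over $k_A$. It is an integer between $0$ and $m=4n^2$, and it is nonincreasing in $A$. Put $\theta=1512m^2$, and choose $A$ to minimize

$$H(A)=\sum_{j\in J}d(j\mid A)+\theta|A|.$$

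Then $\theta|A|\le H(\emptyset)\le27mM$. If $M\ge112n$, the transcendence degree of $k_A$ is at most

$$2n+m|A|\le2n+M/56\le M/28 .$$

So $k_A$ spoils at most $M/28$ sites, and at most $M^3/4$ frames contain one of them. At least $M^3/2$ frames have no spoiled site.

Say that a frame *points at* its site $j$ if adding its other six sites to $A$ strictly decreases $d(j\mid A)$. We claim that some frame without spoiled sites points at none of its sites.

Suppose not. Let $W$ be the set of sites at which at least $M^2/108$ frames point. The sites outside $W$ account for at most $27M\cdot M^2/108=M^3/4$ frames. Hence $7M^2|W|\ge M^3/4$, that is, $|W|\ge M/28$.

Fix $j\in W$. A frame containing $j$ shares a second site with at most $6\cdot42M$ frames containing $j$, itself included. We can therefore greedily select at least $M/27216$ frames that point at $j$ and whose remaining sites are pairwise disjoint.

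Let $B$ contain each site independently with probability $\varepsilon=1/(2000\theta)$. Since $M=C^3n^{24}$, a large enough absolute constant $C$ ensures that $M\ge27216\,\varepsilon^{-6}$, as well as the earlier lower bounds on $L$ and $M$. With probability at least $1-e^{-1}>1/2$, the set $B$ then contains the six remaining sites of one of the selected frames. In that case $d(j\mid A\cup B)\le d(j\mid A)-1$. Summing over $j\in W$,

$$\mathbb E\,H(A\cup B)-H(A)\le-\frac M{56}+27M\varepsilon\theta=-\frac M{56}+\frac{27M}{2000}<0 .$$

This contradicts the choice of $A$ and proves the claim.

Take a frame as in the claim, and let $k$ be the algebraic closure of $k_A$ in $\mathbb C$. Property (i) holds because no site of the frame is spoiled. As the frame points at none of its sites, each $E_j$ is algebraically independent over $k$ from the compositum of the other six fields. Over an algebraically closed field, algebraically independent extensions are linearly disjoint (Lang, 2002, Chapter VIII, §4). This proves (ii). ∎
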